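\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsfonts, amsthm, amssymb, dsfont}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\piso}{\bar{p}_e^{\,\mathrm{iso}}}
\newcommand{\pml}{\bar{p}_e^{\,\mathrm{ml}}}

\begin{document}
\title{Isotonic Maximum Mutual Information Decoding\\ for Monotone Likelihood Ratio Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum mutual information (MMI) decoding breaks down on continuous outputs. We show that a monotonicity constraint in its dual form gives a rank-based decoder, with no quantizer or tuning parameter, that attains the constant-composition random coding exponent of every finite-input memoryless channel with monotone likelihood ratio. For binary constant-composition ensembles of length $n$, its worst-case error probability ratio to maximum likelihood decoding is $\exp(\kappa n^{1/3}+o(n^{1/3}))$, with $\kappa$ an explicit function of the composition and the rate. When competing with all monotone product metrics on channels that may have memory, no decoder has a smaller constant. On binary-input memoryless channels alone, no code and decoder can improve the order $n^{1/3}$. The achievability result is extended to joint source-channel coding.
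\end{abstract}

\section{Introduction}

A decoder that is not told the channel $W$ is called universal if its ensemble-average error probability $\bar p_e$ has the same exponent as that of maximum likelihood (ML) decoding. A finer measure, over a family of channels, is the growth with the block length $n$ of the loss
\begin{align}
    \sup_W \, \log \frac{\bar p_e}{\pml}. \label{eq-loss}
\end{align}

For discrete memoryless channels (DMCs), the maximum mutual information (MMI) decoder \cite{goppa,ck} is universal. Moeini and Guill\'en i F\`abregas \cite{mg} proved this in the dual domain, writing the MMI metric as
\begin{align}
    \sup_U \prod_{i=1}^n U(x_i|y_i), \label{eq-mmi}
\end{align}
where $U$ ranges over all backward channels. They list the extension to arbitrary alphabets among the advantages of dual-domain derivations. The MMI decoder itself does not extend: if the $y_i$ are distinct, then \eqref{eq-mmi} equals one for every codeword. However, the proof in \cite{mg} needs only one $U$ for the transmitted codeword, a tilted posterior. When the channel has a monotone likelihood ratio, every tilted posterior is monotone in $y$. We therefore ask whether \eqref{eq-mmi}, restricted to monotone $U$, is universal on unquantized outputs, and what its loss is.

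For a fixed channel, the exponent alone can be recovered by slowly refining a quantizer. Universal decoders for continuous outputs are also known for Gaussian interference channels \cite{merhav93} and for separable families \cite{fl}. Hayashi \cite{hayashi} treats general finite-dimensional families, with an exponent below Gallager's. Merhav \cite{merhav13} posed the problem of competing with a class of metrics on an arbitrary channel, and Elkayam and Feder \cite{ef14,ef26} built asymptotically minimax decoders for it from the pairwise error probabilities of the metrics in the class. The continuous-output applications in these works are parametric, whereas the monotone family is infinite-dimensional. We know of no earlier determination of the loss for such a family.

We call the restricted rule the \emph{isotonic MMI decoder}. Theorem~\ref{thm-ach} shows that it attains the random coding bound within a factor $\exp(O(n^{1/3}))$, uniformly over memoryless monotone channels with a given finite input alphabet. For binary inputs, Theorem~\ref{thm-minimax} evaluates its loss \eqref{eq-loss} as $\kappa n^{1/3}+o(n^{1/3})$, and shows that it is minimax optimal, constant included, in the setting of \cite{merhav13}. The derivation in \cite{mg} uses no tilting parameter. Here a tilt of size $n^{-2/3}$ enters, and for the uniform composition it is needed exactly when the rate exceeds $1-\log 2$ nats. Theorem~\ref{thm-conv} shows that the order $n^{1/3}$ is unavoidable for all binary codes and decoders, even on memoryless channels. Theorem~\ref{thm-jscc} treats joint source-channel coding. The channels in our lower bounds depend on $n$. We do not determine the best constant for non-binary inputs, nor the best constant among all decoders when only memoryless channels are allowed.

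The monotone likelihood is a classical statistic \cite{ayer,rwd}. For it, Kot{\l}owski, Koolen and Malek \cite{kkm} give a prediction regret of $O(n^{1/3}\log^{2/3}n)$, which would yield Theorem~\ref{thm-ach} with an extra logarithmic factor. We instead use the cyclic-shift argument of Bizley \cite{bizley} and Spitzer \cite{spitzer}, together with a random-word model similar to Sinai's for convex lattice paths \cite{sinai}. A link between binary isotonic regression and convex lattice curves is also noted in \cite{rossellini}.

\section{Notations}

Logarithms are natural, $H$ is the entropy, and $h$ is the binary entropy function. Vectors are in boldface, and $g^n(\bs x,\bs y)=\prod_i g(x_i,y_i)$. As in \cite{mg}, $\hat P_{\bs x}$ is the type of $\bs x$ and $\hat P_{\bs x}(\bs x)=e^{-nH(\hat P_{\bs x})}$. The class $\mcl T=\mcl T^n(Q)$ of a type $Q$ satisfies $(n+1)^{-|\mcl X|}\le |\mcl T|e^{-nH(Q)}\le 1$ \cite[Lemma~2.3]{ck}.

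The input alphabet is $\mcl X=\{0,\ldots,J\}$ and the output is real. A measurable $g:\mcl X\times\mathbb R\to[0,\infty)$ is \emph{monotone} if
\begin{align}
    g(x,y)\,g(x',y')\ge g(x',y)\,g(x,y') \qquad\text{for all } x<x',\ y<y'. \label{eq-tp2}
\end{align}
A memoryless channel is monotone if it has a density $W(y|x)$, with respect to some $\sigma$-finite measure $\mu$, that satisfies \eqref{eq-tp2}. Examples are the Poisson channel and amplitude modulation in any log-concave noise, possibly followed by a nondecreasing nonlinearity. We write
\begin{align}
    E_0(Q,\rho)&=\sup_{r:\,\sum_x Q(x)r(x)=0} -\log\int\Big(\sum_x Q(x)W(y|x)^{\frac1{1+\rho}}e^{r(x)}\Big)^{1+\rho}d\mu(y), \label{eq-e0}\\
    E_{\mathrm r}(R,Q,W)&=\sup_{0\le\rho\le1}\{E_0(Q,\rho)-\rho R\}.
\end{align}

The ensemble of rate $R>0$ and composition $Q$ has $M=\lceil e^{nR}\rceil$ independent codewords, uniform on $\mcl T$. For a metric $f$, let $\Pi_f(\bs x,\bs y)=\PP[f(\bar{\bs X},\bs y)\ge f(\bs x,\bs y)]$ with $\bar{\bs X}$ uniform on $\mcl T$. Ties are broken uniformly. Since $1-(1-p)^{N}\ge\frac12\min\{1,Np\}$, on any channel the ensemble-average error probability satisfies
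\begin{align}
    \tfrac18\,\EE\big[\min\{1,M\Pi_f(\bs X,\bs Y)\}\big]\le \bar p_e^{\,f}\le \EE\big[\min\{1,M\Pi_f(\bs X,\bs Y)\}\big]. \label{eq-rcu}
\end{align}
For a product metric $f=g^n$ we write $\Pi_g$ and $\bar p_e^{\,g}$.

\section{Channel Coding}

Let $\mcl U$ be the set of backward channels
\begin{align}
    U(x|y)=\big(1-u_{x+1}(y)\big)\prod_{j=1}^{x}u_j(y), \label{eq-U}
\end{align}
where $u_1,\ldots,u_J:\mathbb R\to[0,1]$ are nondecreasing and $u_{J+1}=0$. For binary inputs, this just says that $U(1|y)$ is nondecreasing. The isotonic MMI decoder uses the metric
\begin{align}
    q(\bs x,\bs y)=\max_{U\in\mcl U}\prod_{i=1}^n U(x_i|y_i), \label{eq-q}
\end{align}
which depends on $\bs y$ only through the ordering of its entries. Constant $u_j$ show that $q(\bs x,\bs y)\ge\hat P_{\bs x}(\bs x)$. The maximization separates over $j$. Once $\bs y$ is sorted, it takes $J$ passes of the pool-adjacent-violators algorithm \cite{ayer}, or $O(Jn)$ operations per codeword.

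For a binary word $\bs b$ of any length $m\ge0$, define
\begin{align}
    L(\bs b)=\max_{0\le u_1\le\cdots\le u_m\le1}\ \prod_{i=1}^m u_i^{b_i}(1-u_i)^{1-b_i}. \label{eq-L}
\end{align}
The maximum is attained when $u_i$ is the slope on $[i-1,i]$ of the greatest convex minorant of the partial sums of $\bs b$ \cite[Chapter~1]{rwd}. Sort the positions by $y_i$, breaking ties by index, and let $\bs b^{(j)}$ list the bits $\mathds 1\{x_i\ge j\}$ at the positions where $x_i\ge j-1$. For fixed $\bs y$, these words determine $\bs x$, and
\begin{align}
    q(\bs x,\bs y)\le\prod_{j=1}^J L(\bs b^{(j)}), \label{eq-qL}
\end{align}
with equality if the $y_i$ are distinct.

The following lemma replaces the counting of types. Let $\chi(\bs b)=(N_0(\bs b),N_1(\bs b),-\log L(\bs b))$, where $N_x$ counts the letters equal to $x$. For $\omega=(\alpha,\beta,\lambda)\in\mathbb R^3$, put
\begin{align}
    \ell_\omega(u)=\alpha(1-u)+\beta u+\lambda h(u),\qquad
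    \Phi(\omega)=\int_0^1\frac{du}{\sqrt{2u(1-u)\,\ell_\omega(u)}}. \label{eq-Phi}
\end{align}
The function $\Phi$ is smooth and convex on the open cone $\Omega=\{\omega:\ell_\omega>0\text{ on }[0,1]\}$.

\begin{lemma}\label{lem-F}
    For $\omega\in\Omega$, let $F(\omega)=\sum_{\bs b}L(\bs b)e^{-\omega\cdot\chi(\bs b)}$, summed over all finite binary words. Then
    \begin{align}
        \log F(\omega)=\sum_{m\ge1}\frac1m\sum_{i=0}^m\binom mi e^{-mh(i/m)-m\ell_\omega(i/m)}<\infty, \label{eq-F}
    \end{align}
    and $\sqrt\epsilon\,\log F(\epsilon\omega)\to\Phi(\omega)$ as $\epsilon\downarrow0$.
\end{lemma}

\begin{proof}
    Call a nonempty word \emph{primitive of slope $u$} if its mean is $u$ and its proper nonempty prefixes have mean greater than $u$. Let $G_u(z)$ count such words by length. Cutting a word wherever its partial sums touch their convex minorant is a bijection between words and finite sequences of primitive words with nondecreasing slopes. A piece of slope $u$ and length $m$ contributes the factor $z_u^m$ to the summand of $F$, where $z_u=e^{-h(u)-\ell_\omega(u)}$. Hence, with $u$ running over the rationals in $[0,1]$,
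    \begin{align}
        \log F(\omega)=\sum_u\log\sum_{r\ge0}G_u(z_u)^r=\sum_u\sum_{r\ge1}\frac{G_u(z_u)^r}{r}. \label{eq-FG}
    \end{align}
    Consider a word of length $m$ and mean $u$ whose sums $\sum_{l\le i}(b_l-u)$, $0\le i<m$, attain their minimum $r$ times. Exactly $r$ of its $m$ cyclic shifts are concatenations of primitive words of slope $u$, and each has $r$ pieces. Counting pairs of a word and a shift, there are $\frac mr[z^m]G_u(z)^r$ such words. The sum of this over $r$ is $\binom m{mu}$, which turns \eqref{eq-FG} into \eqref{eq-F}. The series converges because $\min\ell_\omega>0$.

    Let $\nu_m$ put mass $m^{-1/2}\binom mi e^{-mh(i/m)}$ at $i/m$. By Stirling's formula, for $0<i<m$ this mass is at most $(2\pi i(m-i))^{-1/2}$, and the ratio tends to one as $\min\{i,m-i\}\to\infty$. The two end masses are $m^{-1/2}$. Thus the $\nu_m$ have bounded total mass and converge weakly to $d\nu=du/\sqrt{2\pi u(1-u)}$. With $m_t=\lceil t/\epsilon\rceil$,
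    \begin{align}
        \sqrt\epsilon\,\log F(\epsilon\omega)=\int_0^\infty(\epsilon m_t)^{-1/2}\int e^{-\epsilon m_t\ell_\omega}\,d\nu_{m_t}\,dt.
    \end{align}
    The outer integrand is at most a constant times $t^{-1/2}e^{-t\min\ell_\omega}$. By dominated convergence, the limit is $\int\sqrt{\pi/\ell_\omega}\,d\nu=\Phi(\omega)$.
\end{proof}

Let $S_n$ be the sum of $L(\bs b)$ over the words of length at most $n$, and let $\Gamma_n=(n+1)^{J+1}S_n^J$. We have $S_n\le e^{\epsilon\alpha n}F(\epsilon\alpha,\epsilon\alpha,0)$. Choosing $\epsilon=n^{-2/3}$ and $\alpha=\frac12\pi^{2/3}$, and using $\Phi(\alpha,\alpha,0)=\pi/\sqrt{2\alpha}$, gives
\begin{align}
    \log\Gamma_n\le\tfrac32\pi^{2/3}Jn^{1/3}+o(n^{1/3}). \label{eq-Gamma}
\end{align}

\begin{theorem}\label{thm-ach}
    For every $n$, composition $Q$, rate $R>0$ and monotone memoryless channel $W$,
    \begin{align}
        \piso\le 2\,\Gamma_n\,e^{-nE_{\mathrm r}(R,Q,W)}. \label{eq-ach}
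    \end{align}
    Moreover, a single codebook satisfies this bound for all such $W$, up to a factor $(n+1)^{|\mcl X|^2}$.
\end{theorem}

\begin{proof}
    We follow the outline of \cite{mg}. By \eqref{eq-qL}, for every $\bs y$,
    \begin{align}
        \EE\big[q(\bar{\bs X},\bs y)\big]\le S_n^J/|\mcl T|\le\Gamma_ne^{-nH(Q)}. \label{eq-mean}
    \end{align}
    Put $t=M\Gamma_ne^{-nH(Q)}$. Markov's inequality gives $M\Pi_q\le t/q$, so for $\rho\in[0,1]$,
    \begin{align}
        \piso\le\EE\Big[\min\Big\{1,\frac{t}{q(\bs X,\bs Y)}\Big\}\Big]\le(M\Gamma_n)^\rho\,\EE\Big[\Big(\frac{Q^n(\bs X)}{q(\bs X,\bs Y)}\Big)^\rho\Big]. \label{eq-step}
    \end{align}
    Fix $r$ as in \eqref{eq-e0}, and define
    \begin{align}
        f(x,y)=Q(x)W(y|x)^{\frac1{1+\rho}}e^{r(x)},\qquad f_j(y)=\sum_{x\ge j}f(x,y).
    \end{align}
    The function $f$ is monotone. Summing \eqref{eq-tp2} over $x'\ge j$ gives $f(j-1,y)f_j(y')\ge f_j(y)f(j-1,y')$ for $y<y'$. Hence $u_j=f_j/f_{j-1}$ is nondecreasing on $\{f_{j-1}>0\}$, and it extends to a nondecreasing map from $\mathbb R$ to $[0,1]$. The product \eqref{eq-U} telescopes, so some $U\in\mcl U$ equals $f/f_0$ wherever $f_0>0$. Using this $U$ in \eqref{eq-q}, with products over the support of $Q$,
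    \begin{align}
        \EE\Big[\Big(\frac{Q^n(\bs X)}{q(\bs X,\bs Y)}\Big)^\rho\Big]
        \le\prod_x\Big(e^{-(1+\rho)r(x)}\int\frac{f(x,y)}{Q(x)}f_0(y)^\rho\,d\mu\Big)^{nQ(x)}
        \le\Big(\int f_0^{1+\rho}d\mu\Big)^n.
    \end{align}
    The last step uses $\sum_xQ(x)r(x)=0$ and the arithmetic-geometric mean inequality. Optimizing over $r$,
    \begin{align}
        \EE\Big[\Big(\frac{Q^n(\bs X)}{q(\bs X,\bs Y)}\Big)^\rho\Big]\le e^{-nE_0(Q,\rho)}. \label{eq-moment}
    \end{align}
    Together with $M\le2e^{nR}$, this proves \eqref{eq-ach}.

    The second claim is a packing argument as in \cite{ck}. Let $N(P)$ count the ordered pairs of distinct messages whose codewords have joint type $P$. Summed over the possible $P$, the variable $N(P)/\EE[N(P)]$ has mean at most $(n+1)^{|\mcl X|^2}$. So some codebook has $N(P)\le(n+1)^{|\mcl X|^2}\EE[N(P)]$ for all $P$. An error for message $m$ requires either $q(\bs x(m),\bs Y)\le t$, or $q(\bs x(m'),\bs Y)\ge q(\bs x(m),\bs Y)>t$ for some $m'\ne m$. By permutation invariance, the probability of the first event depends on the codeword only through $Q$, and that of the second depends on the pair only through its joint type. The error probability of this codebook is therefore at most
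    \begin{align}
        \PP[q\le t]+(n+1)^{|\mcl X|^2}\,\EE\big[\mathds 1\{q>t\}M\Pi_q\big]\le(n+1)^{|\mcl X|^2}\,\EE\big[\min\{1,t/q\}\big],
    \end{align}
    and we conclude by \eqref{eq-step} and \eqref{eq-moment}.
\end{proof}

\section{Minimax Loss for Binary Inputs}

In this section $\mcl X=\{0,1\}$, the compositions $Q_n$ and their limit $Q$ have positive entries, $\mcl T=\mcl T^n(Q_n)$, and $0<R<H(Q)$. Define
\begin{align}
    \kappa(Q,R)=\min_{\alpha,\beta>0,\ \lambda\ge0}\Big\{\alpha Q(0)+\beta Q(1)+\lambda\big(H(Q)-R\big)+\Phi(\alpha,\beta,\lambda)\Big\}. \label{eq-kappa}
\end{align}
The minimum is attained, and hence positive. Indeed, on the closed octant the objective is coercive and, by Fatou's lemma, lower semicontinuous. It is infinite when $\alpha\beta=0$, because $h(u)=O(u\log\frac1u)$ near zero. At a minimizer $\omega$, the optimality conditions read
\begin{align}
    \sigma\triangleq-\nabla\Phi(\omega)=\big(Q(0),Q(1),\eta\big),\qquad 0<\eta\le H(Q)-R,\qquad \kappa=\omega\cdot\sigma+\Phi(\omega). \label{eq-kkt}
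\end{align}
At $\alpha=\beta=\frac12\pi^{2/3}$ and $\lambda=0$, the vector $-\nabla\Phi$ is the mean of $(1-u,u,h(u))$ under the arcsine law, namely $(\frac12,\frac12,2\log2-1)$. By convexity, for uniform $Q$,
\begin{align}
    \kappa(Q,R)=\tfrac32\pi^{2/3}\qquad\text{if } R\le1-\log2.
\end{align}
At higher rates $\kappa$ is strictly smaller, and the minimizer has $\lambda>0$.

A decoder $D$ is any possibly randomized function of the codebook and the output. Following \cite{merhav13}, we measure it by
\begin{align}
    \Lambda_n(D)=\sup\,\log\frac{\bar p_e^{\,D}}{\bar p_e^{\,g}},
\end{align}
where the supremum is over all monotone $g$ and all channels from $\mcl X^n$ to $\mathbb R^n$, with or without memory. To compare $q$ with $g$, we need a reverse of the Chernoff bound that holds uniformly in $g$ and $\bs y$.

\begin{lemma}\label{lem-rev}
    Let $g$ be monotone, $\bs x\in\mcl T$, $\bs y\in\mathbb R^n$, and $\mcl N=\{\bar{\bs x}\in\mcl T:g^n(\bar{\bs x},\bs y)\ge g^n(\bs x,\bs y)\}$. Then
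    \begin{align}
        q(\bs x,\bs y)\,|\mcl N|\ge\tfrac14(n+1)^{-4}.
    \end{align}
\end{lemma}

\begin{proof}
    If $|\mcl N|\ge|\mcl T|/2$, the claim follows from $q\ge e^{-nH(Q_n)}$. Otherwise $g^n(\bs x,\bs y)>0$, and $w_i=\log\frac{g(1,y_i)}{g(0,y_i)}\in[-\infty,\infty]$ is a nondecreasing function of $y_i$. After replacing $\pm\infty$ by sufficiently large finite values of the same sign, $\mcl N=\{\bar{\bs x}\in\mcl T:\bs w\cdot\bar{\bs x}\ge\bs w\cdot\bs x\}$. Let $P_s(\bar{\bs x})\propto e^{s\bs w\cdot\bar{\bs x}}$ on $\mcl T$. Since $P_0(\mcl N)<\frac12$ and $P_s(\mcl N)\to1$ as $s\to\infty$, we can fix $s>0$ with $P_s(\mcl N)=\frac12$.

    We use a randomized form of the canonical paths of \cite{js}. Draw $\bs Z_0$ and $\bs Z'$ independently from $P_s$, and let $\mcl D$, of size $2d$, be the set where they differ. Put the $d$ ones of $\bs Z_0$ in $\mcl D$ in a uniformly random order, and independently do the same for its $d$ zeros in $\mcl D$. Obtain $\bs Z_l$ by flipping the first $\min\{l,d\}$ entries of both lists, so that $\bs Z_n=\bs Z'$. Given $\bs Z_0+\bs Z'$, the product $P_s(\bs Z_0)P_s(\bs Z')$ is constant, so the law of the path is invariant under permutations of $\mcl D$. Each $\bs Z_l$ is then conditionally uniform on the words that agree with $\bs Z_0$ outside $\mcl D$ and have $d$ ones in $\mcl D$. Thus every $\bs Z_l$ has the same law $P_s$ as $\bs Z_0$.

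    Let $\partial\mcl N$ be the set of words of $\mcl T\setminus\mcl N$ that are one transposition away from $\mcl N$. It has at most $n^2|\mcl N|$ elements, each of probability at most $P_s(\bs x)$. With probability $\frac14$ the path starts in $\mcl N$ and ends outside it, in which case it visits $\partial\mcl N$. Hence
    \begin{align}
        \tfrac14\le nP_s(\partial\mcl N)\le n^3|\mcl N|\,P_s(\bs x). \label{eq-boundary}
    \end{align}
    Finally, take $U\in\mcl U$ with $U(1|y_i)=(1+e^{-sw_i-a})^{-1}$, where $a$ is chosen so that these numbers sum to $nQ_n(1)$. A sum of independent Bernoulli variables with integer mean has its mode at the mean \cite{darroch}, so $U^n(\mcl T|\bs y)\ge1/(n+1)$. Conditioned on $\mcl T$, the law $U^n(\cdot|\bs y)$ is $P_s$. Therefore $q(\bs x,\bs y)\ge P_s(\bs x)/(n+1)$, and \eqref{eq-boundary} completes the proof.
\end{proof}

\begin{theorem}\label{thm-minimax}
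    For binary compositions $Q_n\to Q$ and $0<R<H(Q)$, each of the three quantities
    \begin{align}
        \Lambda_n(\mathrm{iso}),\qquad \inf_D\Lambda_n(D),\qquad \sup_W\,\log\frac{\piso}{\pml}
    \end{align}
    equals $\kappa(Q,R)\,n^{1/3}+o(n^{1/3})$. The last supremum is over monotone memoryless channels.
\end{theorem}

\begin{proof}
    The first quantity is at least each of the other two. We bound it from above and the others from below. Let $\omega=(\alpha,\beta,\lambda)$ attain \eqref{eq-kappa}, and write $n_x=nQ_n(x)$.

    \emph{Upper bound.} Put $\epsilon=n^{-2/3}$ and use the tilt $s=1+\epsilon\lambda$. By \eqref{eq-qL} and the definition of $F$,
    \begin{align}
        \sum_{\bar{\bs x}\in\mcl T}q(\bar{\bs x},\bs y)^s\le F(\epsilon\omega)\,e^{\epsilon(\alpha n_0+\beta n_1)}\triangleq S.
    \end{align}
    Markov's inequality gives $\Pi_q\le S/(|\mcl T|q^s)$. Applying $\min\{1,z\}\le z^{1/s}$, and then Lemma~\ref{lem-rev} with $|\mcl N|=|\mcl T|\Pi_g$, we get at every $(\bs x,\bs y)$
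    \begin{align}
        \min\{1,M\Pi_q\}\le\frac1q\Big(\frac{MS}{|\mcl T|}\Big)^{1/s}
        \le4(n+1)^4\Big[S\Big(\frac{|\mcl T|}{M}\Big)^{\epsilon\lambda}\Big]^{1/s}M\Pi_g.
    \end{align}
    Since $|\mcl T|/M\le e^{n(H(Q_n)-R)}$, Lemma~\ref{lem-F} bounds the coefficient of $M\Pi_g$ by some $A_n=\exp(\kappa n^{1/3}+o(n^{1/3}))\ge1$ that does not depend on $g$, $\bs x$ or $\bs y$. Hence $\min\{1,M\Pi_q\}\le A_n\min\{1,M\Pi_g\}$, and \eqref{eq-rcu} gives $\piso\le8A_n\bar p_e^{\,g}$ on every channel.

    \emph{A large set of likely words.} Fix $\delta\in(0,1)$, and now put $n'=(1-\delta)n$ and $\epsilon=(n')^{-2/3}$. Draw a finite word $\bs B$ with probabilities $L(\bs b)e^{-\epsilon\omega\cdot\chi(\bs b)}/F(\epsilon\omega)$. For all small $\xi\in\mathbb R^3$, Lemma~\ref{lem-F} gives
    \begin{align}
        \sqrt\epsilon\,\log\EE\big[e^{\epsilon\,\xi\cdot\chi(\bs B)}\big]\to\Phi(\omega-\xi)-\Phi(\omega)=\xi\cdot\sigma+O(|\xi|^2).
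    \end{align}
    As $\epsilon n'=\epsilon^{-1/2}$, Chernoff's bound in each coordinate shows that $\chi(\bs B)/n'\to\sigma$ in probability. So a set of words on which $\chi=n'\sigma+o(n)$ has probability at least $\frac12$. Split it into at most $(n+1)^3$ classes according to $(N_0,N_1,\lceil-\log L\rceil)$. Let $\mcl B$ be the most probable class and $\tau$ its value of $\lceil-\log L\rceil$. By \eqref{eq-kkt}, each word in $\mcl B$ has probability $\exp(-\tau-\kappa(n')^{1/3}+o(n^{1/3}))$. Consequently,
    \begin{align}
        L\ge e^{-\tau}\text{ on }\mcl B,\qquad \tau=n'\eta+o(n),\qquad \log\big(|\mcl B|e^{-\tau}\big)=(1-\delta)^{1/3}\kappa n^{1/3}+o(n^{1/3}). \label{eq-B}
    \end{align}
    For large $n$, the words of $\mcl B$ have fewer than $n_0$ zeros and fewer than $n_1$ ones. Prepending zeros and appending ones leaves $L$ unchanged, so we may assume that $\mcl B\subseteq\mcl T$. Since $\eta\le H(Q)-R$ and $\delta>0$, we also have $M|\mcl B|\le|\mcl T|$ for large $n$. It suffices to bound each remaining quantity below by $\log(|\mcl B|e^{-\tau})-O(\log n)$, and then let $\delta\downarrow0$.

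    \emph{Lower bound for all decoders.} For $\bs b\in\mcl B$, consider the channel that maps $\bs x\in\mcl T$ to a permutation $\bs y$ of $(1,\ldots,n)$, uniform among the $n_0!\,n_1!$ permutations with $x_i=b_{y_i}$ for all $i$. Let $u_1,\ldots,u_n$ attain $L(\bs b)$, and take a monotone $g$ with $g(1,i)=1-g(0,i)=u_i$. The transmitted word has metric $L(\bs b)\ge e^{-\tau}$, and the metrics of all binary words sum to one. Hence $\bar p_e^{\,g}\le Me^{\tau}/|\mcl T|$.

    Now let $\bs b$ be uniform on $\mcl B$ and unknown. Given the codebook and $\bs y$, the message is uniform among those whose codeword, sorted by $\bs y$, lies in $\mcl B$. The indicator of this event is thus an optimal metric, and by \eqref{eq-rcu} every decoder has average error probability at least $M|\mcl B|/(8|\mcl T|)$. For each $D$, this holds for at least one $\bs b$, so $\Lambda_n(D)\ge\log(|\mcl B|e^{-\tau}/8)$.

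    \emph{Lower bound on a memoryless channel.} For $1\le j\le n_0n_1/n$, let $\tau_j=n_0h(j/n_0)+n_1h(j/n_1)$. This sequence runs from $O(\log n)$ to $nH(Q)+o(n)$ in steps of $O(\log n)$. Choose $j$ with $\tau\le\tau_j\le\tau+O(\log n)$. Let $V$ be the binary channel with $V(1-x|x)=j/n_x$, whose output law under $Q_n$ is $Q_n$. Define
    \begin{align}
        W'(z|x)=\frac{V(z|x)^2}{c_x\,Q_n(z)},\qquad C=c_0^{n_0}c_1^{n_1},
    \end{align}
    where $c_x$ normalizes. The channel $W$ adds an independent uniform variable on $[0,1)$ to the output $Z$ of $W'$. It is monotone because $j/n_0+j/n_1\le1$.

    On $\mcl T$, ML decoding for $W$ is equivalent to using the metric $V^n(\bs z|\bs x)$, and $\EE[V^n(\bs z|\bar{\bs X})]\le(n+1)^2Q_n^n(\bs z)$. By Markov's inequality,
    \begin{align}
        \pml\le(n+1)^2M\sum_{\bs z}(W')^n(\bs z|\bs x)\frac{Q_n^n(\bs z)}{V^n(\bs z|\bs x)}=\frac{(n+1)^2M}{C}. \label{eq-mlup}
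    \end{align}
    Consider the event that exactly $j$ zeros and $j$ ones of $\bs x$ are flipped in $\bs z$. Under $V^n$ it has probability at least $(n+1)^{-2}$, being a product of two binomial modes. On it, $(W')^n/V^n=e^{nH(Q_n)-\tau_j}/C\ge|\mcl T|e^{-\tau_j}/C$.

    Given this event, $\bs x$ sorted by $\bs Y$ consists of two independently and uniformly shuffled words, of lengths $n_0$ and $n_1$ and means $j/n_0\le1-j/n_1$. Every word has a cyclic shift whose partial sums never fall below their chord, so both words have this property with probability at least $n^{-2}$. The convex minorant then consists of the two chords, and $q(\bs x,\bs Y)=e^{-\tau_j}\le e^{-\tau}$. The outputs are almost surely distinct, so \eqref{eq-B} gives $\Pi_q\ge|\mcl B|/|\mcl T|$. By \eqref{eq-rcu},
    \begin{align}
        \piso\ge\frac{M|\mcl B|e^{-\tau_j}}{8(n+1)^4\,C}.
    \end{align}
    Dividing by \eqref{eq-mlup} gives $\log(\piso/\pml)\ge\log(|\mcl B|e^{-\tau})-O(\log n)$, as required.
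\end{proof}

\section{Converse for Arbitrary Codes}

The lower bound on $\inf_D\Lambda_n(D)$ used random codes and channels with memory. Neither is needed for the order $n^{1/3}$. Recall that on a symmetric DMC, ML decoding of uniformly drawn codewords has error probability at most $e^{-nE_{\mathrm r}}$ \cite[Section~5.6]{gallager}.

\begin{theorem}\label{thm-conv}
    Let $Q$ be uniform on $\{0,1\}$ and $0<R<\log2$. There is a $c>0$ such that, for all large $n$, the following holds. For every binary code with $\lceil e^{nR}\rceil$ codewords of arbitrary compositions, and every decoder, there is a symmetric monotone DMC $W$ on which the average error probability satisfies
    \begin{align}
        p_e\ge\exp\big(-nE_{\mathrm r}(R,Q,W)+c\,n^{1/3}\big).
    \end{align}
\end{theorem}

\begin{proof}
    We average over a hypercube of channels, similar to those used in lower bounds for isotonic regression \cite{kkm}. Below, $c_1,c_2,c_3>0$ depend only on $R$. Let $K=\lfloor\gamma n^{1/3}\rfloor$, with $\gamma>0$ to be chosen, and put $h_0=\log2-R$ and $\Delta=\frac12\min\{h_0,R\}$. For $\theta\in\{0,1\}^K$, define $p_{\theta,1}>\cdots>p_{\theta,2K}$ in $(0,\frac12)$ by
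    \begin{align}
        h(p_{\theta,K+1-j})=h_0+\Delta\frac{2j-\theta_j}{2K},\qquad h(p_{\theta,K+j})=h_0-\Delta\frac{2j-\theta_j}{2K},\qquad 1\le j\le K.
    \end{align}
    These numbers lie in a fixed compact subinterval of $(0,\frac12)$, and their entropies average to $h_0$. Under $\PP_\theta$, let the pairs $(A_i,Z_i)$ be i.i.d. and independent of the message, with $A_i$ uniform on $\{1,\ldots,2K\}$ and $Z_i$ binary with conditional law $V_\theta(1|a)=p_{\theta,a}$.

    The channel $W_\theta$ instead draws $(A,Z)$ with probabilities $V_\theta(z|a)^2/(K\zeta_\theta)$, where $\zeta_\theta$ normalizes. Its output is $Y=A$ if $x\oplus Z=1$, and $Y=-A$ otherwise. The likelihood ratio at $y=\pm a$ is $((1-p_{\theta,a})/p_{\theta,a})^{\pm2}$, so $W_\theta$ is symmetric and monotone. Taking $\rho=1$ and $r=0$ in \eqref{eq-e0} gives $E_{\mathrm r}(R,Q,W_\theta)\ge\log\zeta_\theta-R$. A change of measure then yields
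    \begin{align}
        p_e(W_\theta)\,e^{nE_{\mathrm r}(R,Q,W_\theta)}\ge\EE_\theta\big[\mathds 1\{\text{error}\}\,e^{G}\big],\qquad G=\log\big(2^nV_\theta^n(\bs Z|\bs A)\big)-nR. \label{eq-com}
    \end{align}
    Under $\PP_\theta$, $G$ is a sum of $n$ i.i.d. centered terms, which are bounded and have variance bounded away from zero, uniformly in $\theta$ and $K$. Since $K=o(\sqrt n)$, the Berry--Esseen theorem gives, for large $n$,
    \begin{align}
        \PP_\theta\big[K/16\le G\le K/8\big]\ge(c_1K-c_2)/\sqrt n. \label{eq-be}
    \end{align}

    Let $\bar V=2^{-K}\sum_{\theta'}V_{\theta'}^n$. If $\theta_j\ne\theta'_j$, then $|p_{\theta,K+j}-p_{\theta',K+j}|$ is at least a constant times $1/K$. Two Bernoulli laws have Bhattacharyya coefficient at most $1-(p-p')^2/2$. Hence, if $\theta$ and $\theta'$ are at Hamming distance $d$, the laws of $(A_1,Z_1)$ under $\PP_\theta$ and $\PP_{\theta'}$ have coefficient at most $1-c_3d/K^3$. By subadditivity of the square root,
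    \begin{align}
        \EE_\theta\Big[\sqrt{\bar V(\bs Z|\bs A)/V_\theta^n(\bs Z|\bs A)}\Big]\le2^{-K/2}\big(1+e^{-c_3n/K^3}\big)^K\le e^{-K/4},
    \end{align}
    once $\gamma$ is small enough. By Markov's inequality, $\bar V\le e^{-K/4}V_\theta^n$ outside an event of probability at most $e^{-K/8}$. When this holds and $G\le K/8$, we have
    \begin{align}
        \bar V(\bs Z|\bs A)\le e^{-K/8}M2^{-n}. \label{eq-small}
    \end{align}
    Now take $\theta$ uniform, so that $\bs Z$ has conditional law $\bar V$ given $\bs A$. For each value of $\bs A$ there are $2^n$ outputs, so at most $2^n$ pairs of a message and a noise word are decoded correctly. As in \cite{vh}, it follows that correct decoding and \eqref{eq-small} occur together with probability at most $e^{-K/8}$; a randomized decoder is handled by conditioning on its randomness. Combining this with \eqref{eq-be},
    \begin{align}
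        \PP\big[\text{error},\ G\ge K/16\big]\ge(c_1K-c_2)/\sqrt n-2e^{-K/8}\ge n^{-1/2}
    \end{align}
    for large $n$. The average of \eqref{eq-com} over $\theta$ is thus at least $n^{-1/2}e^{K/16}$, which proves the theorem with $c=\gamma/32$.
\end{proof}

\section{Joint Source Channel Coding}

Consider a memoryless source $P^k$ on $\mcl V^k$, with $\mcl V$ finite. As in \cite{tauste,mg}, $\mcl V^k$ is partitioned into classes $\mcl A_k^{(i)}$, $i=1,\ldots,N_k$, each a union of type classes. The codewords are independent, and those of class $i$ are uniform on $\mcl T^n(Q_i)$. The input alphabet is again $\{0,\ldots,J\}$. The isotonic version of Csisz\'ar's generalized MMI decoder \cite{csiszar} is
\begin{align}
    \hat{\bs v}=\underset{\bs v}{\operatorname{argmax}}\ \hat P_{\bs v}(\bs v)\,\frac{q(\bs x(\bs v),\bs y)}{\hat P_{\bs x(\bs v)}(\bs x(\bs v))}. \label{eq-jscc}
\end{align}

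\begin{theorem}\label{thm-jscc}
    For every memoryless source on $\mcl V$ and every monotone memoryless channel, the decoder \eqref{eq-jscc} satisfies
    \begin{align}
        \bar p_e\le(k+1)^{2|\mcl V|}\,\Gamma_n\sum_{i=1}^{N_k}\ \inf_{0\le\rho\le1}\exp\Big(E_{\mathrm s}^{(i)}(\rho)-nE_0(Q_i,\rho)\Big),
    \end{align}
    where $E_{\mathrm s}^{(i)}(\rho)=(1+\rho)\log\sum_{\bs v\in\mcl A_k^{(i)}}P^k(\bs v)^{\frac1{1+\rho}}$ and $\Gamma_n$ obeys \eqref{eq-Gamma}.
\end{theorem}

\begin{proof}
    By \eqref{eq-mean}, the metric of a competing message $\bar{\bs v}$ has mean at most $\Gamma_n\hat P_{\bar{\bs v}}(\bar{\bs v})$, whatever its class. Also, $\sum_{\bar{\bs v}}\hat P_{\bar{\bs v}}(\bar{\bs v})\le(k+1)^{|\mcl V|}$. Suppose that $\bs v\in\mcl A_k^{(i)}$ is sent. The union bound, Markov's inequality, $\min\{1,z\}\le z^\rho$ and \eqref{eq-moment} bound the conditional error probability by
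    \begin{align}
        \Big(\frac{(k+1)^{|\mcl V|}\,\Gamma_n}{\hat P_{\bs v}(\bs v)}\Big)^\rho e^{-nE_0(Q_i,\rho)}. \label{eq-cond}
    \end{align}
    The type class of $\bs v$ lies in $\mcl A_k^{(i)}$ and $P^k$ is constant on it. Thus, when $P^k(\bs v)>0$,
    \begin{align}
        \frac{(k+1)^{-|\mcl V|}}{\hat P_{\bs v}(\bs v)}\le|\mcl T^k(\hat P_{\bs v})|\le P^k(\bs v)^{-\frac1{1+\rho}}\sum_{\bar{\bs v}\in\mcl A_k^{(i)}}P^k(\bar{\bs v})^{\frac1{1+\rho}}.
    \end{align}
    Insert this in \eqref{eq-cond}, multiply by $P^k(\bs v)$, and sum over the class. Optimizing $\rho$ separately for each class gives the result.
\end{proof}

\begin{thebibliography}{99}

\bibitem{goppa} V.~D. Goppa, ``Nonprobabilistic mutual information without memory,'' \emph{Probl. Control Inf. Theory}, vol.~4, 1975.

\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.

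\bibitem{mg} S.~A. Moeini and A.~Guill\'en i F\`abregas, ``Dual-domain exponent of maximum mutual information decoding,'' arXiv preprint, Jan. 2025.

\bibitem{merhav93} N.~Merhav, ``Universal decoding for memoryless Gaussian channels with a deterministic interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.

\bibitem{fl} M.~Feder and A.~Lapidoth, ``Universal decoding for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{hayashi} M.~Hayashi, ``Universal channel coding for general output alphabet,'' arXiv:1502.02218.

\bibitem{merhav13} N.~Merhav, ``Universal decoding for arbitrary channels relative to a given class of decoding metrics,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013, arXiv:1210.6764.

\bibitem{ef14} N.~Elkayam and M.~Feder, ``A universal decoder relative to a given family of metrics,'' arXiv:1401.6432.

\bibitem{ef26} N.~Elkayam and M.~Feder, ``Universal decoding via the pairwise error probability,'' arXiv:2609.27887.

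\bibitem{ayer} M.~Ayer, H.~D. Brunk, G.~M. Ewing, W.~T. Reid, and E.~Silverman, ``An empirical distribution function for sampling with incomplete information,'' \emph{Ann. Math. Statist.}, vol.~26, 1955.

\bibitem{rwd} T.~Robertson, F.~T. Wright, and R.~L. Dykstra, \emph{Order Restricted Statistical Inference}. Wiley, 1988.

\bibitem{kkm} W.~Kot{\l}owski, W.~M. Koolen, and A.~Malek, ``Online isotonic regression,'' in \emph{Proc. COLT}, 2016, arXiv:1603.04190.

\bibitem{bizley} M.~T.~L. Bizley, ``Derivation of a new formula for the number of minimal lattice paths from $(0,0)$ to $(km,kn)$\ldots,'' \emph{J. Inst. Actuaries}, vol.~80, 1954.

\bibitem{spitzer} F.~Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~82, 1956.

\bibitem{sinai} Ya.~G. Sinai, ``Probabilistic approach to the analysis of statistics for convex polygonal lines,'' \emph{Funct. Anal. Appl.}, vol.~28, 1994.

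\bibitem{rossellini} R.~Rossellini, R.~F. Barber, Z.~Ren, and J.~A. Soloff, ``An analysis of binary isotonic regression: Degrees of freedom and implications for calibration,'' arXiv:2607.27301.

\bibitem{js} M.~Jerrum and A.~Sinclair, ``Approximating the permanent,'' \emph{SIAM J. Comput.}, vol.~18, 1989.

\bibitem{darroch} J.~N. Darroch, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.

\bibitem{gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{vh} S.~Verd\'u and T.~S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.

\bibitem{tauste} A.~Tauste Campo, G.~Vazquez-Vilar, A.~Guill\'en i F\`abregas, T.~Koch, and A.~Martinez, ``A derivation of the source-channel error exponent using nonidentical product distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014, arXiv:1303.6249.

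\bibitem{csiszar} I.~Csisz\'ar, ``Joint source-channel error exponent,'' \emph{Probl. Control Inf. Theory}, vol.~9, 1980.

\end{thebibliography}

\end{document}
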